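# ROOT-$n$ ESTIMATION WITH "MIXED CASE" INTERVAL CENSORED DATA AND A HEAVY-TAILED NUMBER OF OBSERVATION TIMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Nonparametric Maximum Likelihood Estimator (NPMLE) for "mixed case" interval censored data when the number $K$ of observation times is finite but has infinite mean. We assume that, given $K$, the observation times are an i.i.d. sample, and that the failure time and the observation times have continuous positive densities on the same compact interval. If $P(K>k)\sim c_0k^{-\alpha}$ with $0<\alpha<1$, then the NPMLE satisfies a uniform central limit theorem at rate $\sqrt n$, although no failure time is ever observed exactly. It is asymptotically efficient, the nonparametric bootstrap is consistent, and the limit is locally a fractional Brownian motion with Hurst index $(1-\alpha)/2$. If instead $P(K>k)=O(1/k)$, no estimator is locally uniformly $\sqrt n$-consistent at an interior point.

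*Key words and phrases:* Bootstrap, efficiency, fractional Brownian motion, fractional Laplacian, interval censored data, maximum likelihood, rate of convergence.

## 1. Introduction and Formulation of the Problem

Under interval censoring, all that is learned about a failure time $Y$ is the pair of consecutive examinations between which it fell. The "Case 1" and "Case 2" models have one and two examinations per subject; see Groeneboom and Wellner (1992). In the "mixed case" model of Schick and Yu (2000), the number $K$ of examinations is itself random.

We consider the following version of this model. Let $Y$ have distribution function $F_0$ on $[0,\tau]$, and let $K$ take values in $\{1,2,\ldots\}$. Given $K$, the observation times $T_{K,1}<\cdots<T_{K,K}$ are the order statistics of an i.i.d. sample from a distribution $G$ on $[0,\tau]$. The pair $(K,T_K)$ is independent of $Y$. The observation times cut $(0,\tau]$ into $K+1$ intervals $(L,R]$, which we call *cells*. We observe $K$, $T_K$ and the cell $I$ that contains $Y$.

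For a function $v$, write $v(I)=v(R)-v(L)$. Given $n$ independent subjects, an NPMLE $\hat F_n$ is any distribution on $(0,\tau]$ that maximizes

$$\mathbb P_n\log F(I)=\frac1n\sum_{i=1}^n\log F(I_i).\tag{1.1}$$

Allowing mass outside $(0,\tau]$ does not increase the maximum.

Schick and Yu (2000) and Van der Vaart and Wellner (2000) proved consistency of the NPMLE. Song (2004) obtained Hellinger rates $n^{-1/3}$ and $n^{-1/3}\log^{1/6}n$, with and without separation of the observation times, and a local minimax lower bound of order $n^{-1/3}$. For "Case 2" data, Groeneboom (1996) found a cube root limit law under separation, and Groeneboom and Ketelaars (2011) gave a lower bound of order $(n\log n)^{-1/3}$ without it.

The rate $\sqrt n$ is known in several other situations:

- for smooth functionals (Geskus and Groeneboom (1999));
- at atoms of the observation time distribution (Yu, Schick, Li and Wong (1998));
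- for the whole distribution function, when a positive fraction of the failure times is seen exactly (Gu and Zhang (1993), Huang (1999)).

The last two papers are the closest precedents for our results.

The rate theorems of Song (2004) assume $EK<\infty$. The assumption enters through an entropy bound and may look technical. We ask what it excludes, and find that it excludes a regime with a different asymptotic theory.

A heuristic shows why. If $P(K>k)$ is of order $k^{-\alpha}$ with $0<\alpha<2$, then a fraction of order $l^\alpha$ of the failure times is located to within $l$. The Fisher information is then the quadratic form of an operator resembling $(-d^2/dt^2)^{1-\alpha/2}$. Evaluation at a point is continuous for this form exactly when $\alpha<1$.

We prove that for $0<\alpha<1$ the NPMLE attains the resulting information bound and converges weakly as a process. We know of no earlier $\sqrt n$ limit theorem for the whole NPMLE in an interval censoring model with continuous observation times and no exact observations.

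The arguments available for partly exact data do not apply, for two reasons. Exact observations make the linearized self-consistency operator boundedly invertible, whereas here it is a smoothing operator with an unbounded inverse. Also, the efficient influence functions turn out not to form even a Glivenko-Cantelli class.

Section 2 recalls the characterization of the NPMLE and introduces the information form. Section 3 states the limit theorem, the local structure of the limit, and a lower bound for lighter tails. Section 4 treats efficiency and the bootstrap. All proofs are in Section 5.

## 2. Characterization of the NPMLE and the Information Form

Let $Q$ be a finitely supported probability measure on cells, such as $\mathbb P_n$, and let $\hat F$ maximize $Q\log F(I)$. Then $\hat F(I)>0$ on the support of $Q$, and

$$\zeta(x)\equiv Q\,\frac{1_{[x\in I]}}{\hat F(I)}\le1\ \text{ for all }x\in(0,\tau],\qquad \zeta=1\quad\hat F\text{-almost everywhere}.\tag{2.1}$$

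The inequality follows by moving $\hat F$ toward a point mass at $x$. The equality then follows from $\int\zeta\,d\hat F=1$. This is the standard characterization; compare Groeneboom and Wellner (1992) and Theorem 2.1 of Song (2004). We need both parts of (2.1).

Let $\nu(A)$ be the expected number of cells of one subject that belong to a set $A$ of intervals. The observed cell has law $P(dI)=F_0(I)\,\nu(dI)$, while $\nu$ has total mass $EK+1$.

For Lipschitz $v$ with $v(0)=v(\tau)=0$, the path $F_0+\delta v$ has score $v(I)/F_0(I)$. The Fisher information is therefore given by the form

$$\mathcal E(v_1,v_2)=\int\frac{v_1(I)\,v_2(I)}{F_0(I)}\,\nu(dI).\tag{2.2}$$

Let $\mathbb H$ be the completion of these Lipschitz functions in the norm $\|v\|_{\mathcal E}=\mathcal E(v,v)^{1/2}$.

## 3. Asymptotic Properties of the NPMLE: Results

We use two conditions on the model of Section 1.

A. $F_0$ and $G$ are concentrated on $[0,\tau]$, and their densities $f_0$ and $g$ are continuous and strictly positive on $[0,\tau]$.

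B. $P(K>k)\sim c_0k^{-\alpha}$ as $k\to\infty$, where $0<c_0<\infty$ and $0<\alpha<1$.

Throughout,

$$H=\frac{1-\alpha}2,\qquad \kappa=c_0\,\alpha\,\Gamma(2-\alpha),\qquad s_n=\Big(\frac{\log n}n\Big)^{1/(1+\alpha)}.$$

### 3.1. Weak convergence at rate $\sqrt n$

**Lemma 3.1.** *Under conditions A and B, the elements of $\mathbb H$ are functions vanishing at $0$ and $\tau$, and $|v(t)-v(t')|\le C|t-t'|^H\|v\|_{\mathcal E}$. Hence for each $t$ there is a unique $\psi_t\in\mathbb H$ such that $\mathcal E(\psi_t,v)=v(t)$ for all $v\in\mathbb H$. The functions $\theta_t(I)=\psi_t(I)/F_0(I)$ satisfy $P\theta_t=0$ and $P\theta_t\theta_{t'}=\psi_t(t')$.*

Let $\mathbb Z$ be the centered Gaussian process on $[0,\tau]$ with covariance $\psi_t(t')$. By the lemma it has a continuous version.

**Theorem 3.1.** *Under conditions A and B, there is an $\eta>0$, depending only on $\alpha$, such that for any choice of the NPMLE*

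$$\sup_{0\le t\le\tau}\Big|\hat F_n(t)-F_0(t)-(\mathbb P_n-P)\big(\theta_t1_{[F_0(I)>s_n]}\big)\Big|=o_P(n^{-1/2-\eta}).\tag{3.1}$$

*Moreover, $\sqrt n(\hat F_n-F_0)$ converges weakly to $\mathbb Z$ in $\ell^\infty[0,\tau]$, and for each fixed $t$,*

$$\sqrt n\big(\hat F_n(t)-F_0(t)\big)=\frac1{\sqrt n}\sum_{i=1}^n\theta_t(I_i)+o_P(1).\tag{3.2}$$

### 3.2. Local behavior of the limit

Let $B_H$ be two-sided fractional Brownian motion, so that $B_H(0)=0$ and $E(B_H(y)-B_H(y'))^2=|y-y'|^{2H}$.

**Theorem 3.2.** *Under conditions A and B, let $0<t<\tau$. As $h\downarrow0$, the finite-dimensional distributions of $y\mapsto h^{-H}\{\mathbb Z(t+hy)-\mathbb Z(t)\}$ converge to those of $\sigma(t)B_H$, where*

$$\sigma^2(t)=\frac{(2-\alpha)\tan(\pi\alpha/2)}{\pi\kappa}\,\frac{f_0(t)}{g(t)^\alpha}.$$

Thus the limit is rougher than the Brownian bridge of uncensored data. As $\alpha\downarrow0$ with $c_0$ fixed, $H\to1/2$ and $\sigma^2(t)\to f_0(t)/c_0$. As $\alpha\uparrow1$, $H\to0$ and $\sigma^2(t)\to\infty$.

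### 3.3. A local asymptotic lower bound for lighter tails

**Theorem 3.3.** *Suppose that condition A holds and $P(K>k)=O(1/k)$, as is the case when $EK<\infty$. Fix $0<t<\tau$ and $M<\infty$. There are distributions $F_n$ on $[0,\tau]$, with densities converging uniformly to $f_0$, such that every sequence of estimators $\hat T_n$ satisfies*

$$\liminf_{n\to\infty}\ \max_{F\in\{F_0,F_n\}}P_F\big(\sqrt n\,|\hat T_n-F(t)|\ge M\big)\ge\frac14.$$

In particular, Theorem 3.1 cannot be extended to a regular estimator for any tail index $\alpha\ge1$. We do not study the rate of the NPMLE in that range.

## 4. Efficiency of the NPMLE and the Bootstrap

**Theorem 4.1.** *Suppose that conditions A and B hold.*

(i) *$\theta_t$ is the efficient influence function for $F(t)$ at $F_0$, whether or not the law of $(K,T_K)$ is known. Hence $\hat F_n(t)$ is regular and asymptotically efficient.*

(ii) *$P\sup_t|\theta_t|=\infty$, and $\{\theta_t:0\le t\le\tau\}$ is not a Glivenko-Cantelli class.*

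By (ii), the "oracle" estimator $F_0(t)+\mathbb P_n\theta_t$ is not uniformly strongly consistent, because very short cells produce spikes in it. Expansion (3.1) shows that the NPMLE removes these spikes without any tuning.

In cube root problems the usual bootstrap fails; see Abrevaya and Huang (2005) and Sen and Xu (2015). Here it works, as it does for the partly exact data of Huang (1999). Let $\mathbb P_n^*$ be the empirical measure of $n$ subjects drawn with replacement, and let $\hat F_n^*$ be a corresponding NPMLE.

**Theorem 4.2.** *Under conditions A and B, $\sqrt n(\hat F_n^*-\hat F_n)$ converges weakly to $\mathbb Z$ in $\ell^\infty[0,\tau]$, conditionally on the data, in probability.*

The supremum of $|\mathbb Z|$ has a continuous distribution (Tsirelson (1975)). Bootstrap quantiles of $\sup_t|\hat F_n^*(t)-\hat F_n(t)|$ therefore give asymptotically exact confidence bands for $F_0$. Computing them requires no knowledge of $\alpha$, $c_0$ or $G$.

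## 5. Asymptotic Properties of the NPMLE: Proofs

As in Gu and Zhang (1993) and Huang (1999), we linearize the self-consistency equation. To handle the unbounded inverse we borrow two methods from elliptic regularity theory. The first is a blow-up argument combined with a Liouville theorem, as in Simon (1997) and, for nonlocal operators, Serra (2015). The second is a local energy inequality of Caccioppoli type, which we derive from (2.1).

The time change $t\mapsto F_0(t)$ preserves the conditions and replaces $g$ by $(g/f_0)\circ F_0^{-1}$. So we take $\tau=1$ and $F_0(x)=x$. We write $|I|$ for length, $\|\cdot\|$ for the supremum norm, $J$ for a subinterval of $[0,1]$, and $s=s_n$. The symbol $\lesssim$ hides constants that depend only on the model and on fixed exponents or test functions.

### 5.1. The measure of the cells

Let $\Phi(z)=Ez^K$. Then $\nu$ has densities

$$\begin{cases}\Phi''(1-G(I))\,g(L)g(R),&0<L<R<1\quad\text{(interior cells)},\\ \Phi'(1-G(I))\,g(R),&L=0,\\ \Phi'(1-G(I))\,g(L),&R=1.\end{cases}\tag{5.1}$$

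Under condition B, $1-\Phi(1-l)\sim c_0\Gamma(1-\alpha)l^\alpha$ as $l\downarrow0$. Two applications of the monotone density theorem (Bingham, Goldie and Teugels (1987), Section 1.7) give

$$\Phi'(1-l)\sim\frac{\kappa\,l^{\alpha-1}}{1-\alpha},\qquad\Phi''(1-l)\sim\kappa\,l^{\alpha-2}.$$

Thus the interior density is $\lesssim|I|^{\alpha-2}$ and the boundary densities are $\lesssim|I|^{\alpha-1}$. The reverse inequalities hold for $|I|\le1/2$. Exactly one cell contains a given $x\in(0,1]$, so $\nu\{I\ni x\}=1$. Integrating the densities gives

$$\nu\{I\ni x,\ |I|\le l\}\lesssim l^\alpha,\qquad \nu\{I\text{ has an endpoint in }J\cap(0,1),\ |I|>l\}\lesssim|J|\,l^{\alpha-1}.\tag{5.2}$$

We also use the following rescaling. Given $x_k\to x_*$ and $h_k\downarrow0$, let $\nu_k$ be $h_k^{-\alpha}$ times the image of $\nu$ under $x\mapsto(x-x_k)/h_k$. The densities of $\nu_k$ obey the same upper bounds, uniformly in $k$. The interior density converges pointwise to $\kappa g(x_*)^\alpha|I|^{\alpha-2}$. If $x_k=0$, the density of the cells $(0,R]$ converges to $\kappa g(0)^\alpha R^{\alpha-1}/(1-\alpha)$.

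**Proof of Lemma 3.1.** For continuous $v$ and $|J|\le1/2$, the inequality of Garsia, Rodemich and Rumsey (1970) gives

$$v(J)^2\lesssim|J|^{2H}\iint_{J\times J}\frac{(v(y)-v(x))^2}{|y-x|^{3-\alpha}}\,dx\,dy\lesssim|J|^{2H}\mathcal E(v,v).$$

Longer intervals are split in two. Hence Cauchy sequences for $\|\cdot\|_{\mathcal E}$ converge uniformly, and by Fatou's lemma they converge to the same limit in $\|\cdot\|_{\mathcal E}$. The Riesz theorem now gives $\psi_t$.

The map $v\mapsto v(I)/|I|$ is an isometry of $\mathbb H$ into $L_2(P)$, which gives the covariance formula. Finally, $E\{v(I)/|I|\mid K,T_K\}$ is the sum of the increments of $v$ over all cells, which is $0$. ∎

The lemma gives $\|\psi_x-\psi_y\|_{\mathcal E}\lesssim|x-y|^H$, and hence

$$P(\theta_x-\theta_y)^2\lesssim|x-y|^{2H},\qquad|\theta_x(I)-\theta_y(I)|\lesssim|x-y|^H|I|^{-(1+\alpha)/2}.\tag{5.3}$$

For $\gamma>1-\alpha/2$, the density bounds show that $\|v\|_{\mathcal E}$ is at most a constant times the $\gamma$-Hölder seminorm of $v$. Piecewise linear interpolants of a Hölder function converge to it in every Hölder norm of smaller exponent. So $\mathbb H$ contains every function that vanishes at $0$ and $1$ and is Hölder with exponent above $1-\alpha/2$. For the same reason, piecewise linear functions are dense in $\mathbb H$.

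### 5.2. The linearized equation

For a bounded Borel function $v$, put

$$\Lambda_Iv(x)=1_{[x\in I]}\,\frac{v(L)(R-x)+v(R)(x-L)}{|I|},\qquad Sv(x)=\int\Lambda_Iv(x)\,\nu(dI)$$

for $x\in(0,1]$, and put $Sv(0)=v(0)$. Thus $Sv$ is the expectation of the linear interpolant of $v$ through the observation times. It preserves constants, and $\|Sv\|\le\|v\|$.

Let $\lambda_x(I)=|I\cap(0,x]|/|I|$ and $e_x(t)=t\wedge x-tx$, so that $e_x(I)/|I|=\lambda_x(I)-x$. Summing over the cells for Lipschitz $v$, and passing to the limit, gives

$$Sv(x)=\mathcal E(v,e_x),\qquad v\in\mathbb H.\tag{5.4}$$

The $e_x$ span the piecewise linear functions in $\mathbb H$, so $S$ is injective on $\mathbb H$.

Write $\operatorname{osc}_rz=\sup_{|J|\le r}|z(J)|$. The next lemma takes the place of a bounded inverse.

**Lemma 5.1.** *For each $\gamma\in(0,1)$ there is a constant $C$ such that, for all $r\in(0,1]$ and all bounded Borel $z$ with $z(0)=z(1)=0$,*

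$$\|z\|\le Cr^{-\gamma}\Big\{\operatorname{osc}_rz+\sup_{|J|\ge r}\frac{|(Sz)(J)|}{|J|^\alpha}\Big\}.$$

**Proof.** Fix $0<\gamma_0\le\gamma_1<1$. Call $\omega:(0,\infty)\to(0,\infty)$ *admissible* if $\omega(1)=1$, $\omega(t)/t^{\gamma_0}$ is nondecreasing, and $\omega(t)/t^{\gamma_1}$ is nonincreasing. Put

$$[z]=\sup_J\frac{|z(J)|}{\omega(|J|\vee r)},\qquad[z]_*=\frac{\operatorname{osc}_rz}{\omega(r)}+\sup_{|J|\ge r}\frac{|(Sz)(J)|}{|J|^\alpha\omega(|J|)}.$$

We show that $[z]\lesssim[z]_*$, uniformly in $r$ and in admissible $\omega$. The choice $\omega(t)=t^\gamma$ then gives the lemma.

*Step 1: $[z]\lesssim[z]_*+\|z\|$.* Suppose not. Then there are $z_k,\omega_k,r_k$ with $[z_k]=1$ and $[z_k]_*+\|z_k\|\to0$. Choose $J_k$, of length $h_k$, with $|z_k(J_k)|\ge\omega_k(h_k\vee r_k)/2$. Since $|z_k(J_k)|\le\lceil h_k/r_k\rceil\operatorname{osc}_{r_k}z_k$, we have $h_k/r_k\to\infty$. Since $\omega_k(h_k)\ge h_k^{\gamma_1}$ and $\|z_k\|\to0$, we have $h_k\to0$.

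By reflection, assume that $J_k$ is at least as close to $0$ as to $1$. Along a subsequence one of two cases occurs.

- If $\operatorname{dist}(J_k,0)/h_k\to\infty$, let $x_k$ be the left endpoint of $J_k$ and $\Omega=\mathbb R$.
- If this ratio stays bounded, let $x_k=0$ and $\Omega=[0,\infty)$.

The functions

$$\tilde z_k(y)=\frac{z_k(x_k+h_ky)-z_k(x_k)}{\omega_k(h_k)}$$

have increments at most $\max_{i=0,1}(l\vee r_k/h_k)^{\gamma_i}$ over intervals of length $l$. Along a further subsequence, $x_k\to x_*$ and $\tilde z_k\to\tilde z$ locally uniformly on $\Omega$. The limit is continuous and nonconstant, and $|\tilde z(y)|\le|y|^{\gamma_0}\vee|y|^{\gamma_1}$.

Let $\varphi$ be smooth with compact support in the interior of $\Omega$, and define

$$\langle z,\varphi\rangle_I=\int\Lambda_Iz(y)\,\varphi''(y)\,dy=z(R)\varphi'(R)-z(L)\varphi'(L)-\frac{z(I)\varphi(I)}{|I|}.$$

By Fubini's theorem and because $\int\varphi''=0$,

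$$\int\langle\tilde z_k,\varphi\rangle_I\,d\nu_k=\frac1{h_k^\alpha\omega_k(h_k)}\int\{Sz_k(x_k+h_ky)-Sz_k(x_k+h_ky_0)\}\,\varphi''(y)\,dy,$$

where $y_0=1+\max\operatorname{supp}\varphi$. The right side is $\lesssim[z_k]_*$, and so tends to $0$.

The integrand on the left vanishes unless an endpoint of $I$ lies in the support of $\varphi$, and it is $\lesssim|I|\wedge1$. Cells attached to a boundary point that recedes to infinity contribute $o(1)$. Dominated convergence therefore gives

$$\iint_{L<R,\ L,R\in\Omega}\langle\tilde z,\varphi\rangle_I\,|I|^{\alpha-2}\,dL\,dR+\frac{1_{[\Omega\ne\mathbb R]}}{1-\alpha}\int_0^\infty\langle\tilde z,\varphi\rangle_{(0,R]}\,R^{\alpha-1}\,dR=0.$$

Restrict these integrals to $|I|>\delta$, with $\delta$ small. For $y$ in the support of $\varphi$, the cells with right endpoint $y$ and those with left endpoint $y$ have the same total weight, $\delta^{\alpha-1}/(1-\alpha)$. So the terms containing $\varphi'$ cancel. Letting $\delta\downarrow0$ yields $\int_\Omega\tilde z\,\mathcal L\varphi=0$, where

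$$\mathcal Lv(x)=\text{p.v.}\!\int_\Omega\frac{v(y)-v(x)}{|y-x|^{3-\alpha}}\,dy-1_{[\Omega\ne\mathbb R]}\,\frac{v(x)\,x^{\alpha-2}}{1-\alpha}.$$

If $\Omega=\mathbb R$, then $\mathcal L$ is a Fourier multiplier with symbol proportional to $|\xi|^{2-\alpha}$. The identity extends to Schwartz functions $\varphi$, since $|\mathcal L\varphi(x)|$ is bounded by a Schwartz seminorm of $\varphi$ times $(1+|x|)^{\alpha-3}$. Hence the Fourier transform of $\tilde z$ is supported at the origin. So $\tilde z$ is a polynomial of sublinear growth, that is, a constant. This is a contradiction.

If $\Omega=[0,\infty)$, the equation is invariant under dilations. Let $v(x)=\int\tilde z(tx)p(t)\,dt$, where $p$ is a smooth probability density with compact support in $(0,\infty)$. Then $v$ is smooth on $(0,\infty)$, tends to $0$ at $0$, and grows sublinearly. By the symmetry of $\mathcal L$, it satisfies $\mathcal Lv=0$ pointwise. The identity function is also annihilated by $\mathcal L$, because

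$$\text{p.v.}\!\int_0^\infty(y-x)|y-x|^{\alpha-3}\,dy=\frac{x^{\alpha-1}}{1-\alpha}.$$

If $v(x)-\delta x$ were positive somewhere for some $\delta>0$, it would attain a positive maximum in $(0,\infty)$. At that point $\mathcal L$ applied to it would be negative, which is impossible. Thus $v\le0$, and likewise $v\ge0$. Since $p$ is arbitrary, $\tilde z=0$, again a contradiction.

*Step 2: if $z$ is Hölder with some exponent $\gamma'\in(0,1)$, $z(0)=z(1)=0$ and $Sz=0$, then $z=0$.* Take $\gamma''\in(1-\alpha/2,1)$, and apply Step 1 with exponents $\gamma'/2$ and $\gamma''$ to

$$\omega(t)=\delta t^{\gamma'/2}+(1-\delta)t^{\gamma''}.$$

As $r\downarrow0$, $[z]_*\to0$. Letting $\delta\downarrow0$ afterwards gives $|z(J)|\lesssim\|z\|\,|J|^{\gamma''}$. Hence $z\in\mathbb H$, where $S$ is injective.

*Step 3: $[z]\lesssim[z]_*$.* Otherwise there is a sequence with $[z_k]=1$ and $[z_k]_*\to0$. By Step 1, $\|z_k\|$ is eventually bounded away from $0$. Since $\|z_k\|\le\lceil1/r_k\rceil[z_k]_*$, we have $r_k\to0$. Also $|z_k(J)|\le(|J|\vee r_k)^{\gamma_0}$, so a subsequence converges uniformly to a nonzero Hölder function $z$. All increments of $Sz$ vanish and $Sz(0)=0$. This contradicts Step 2. ∎

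### 5.3. The nonlinear remainder

Let $\mathcal V$ be the class of sets of pairs $(L,R)$ that are Boolean combinations of at most twenty polynomial inequalities of degree at most two. This is a VC class. Call a finitely supported probability measure $Q$ on cells *good* if

$$|(Q-P)f|\le C_0\big\{(Ms^{1+\alpha}Pf)^{1/2}+Ms^{1+\alpha}\big\}\tag{5.5}$$

whenever $0\le f\le M$ and every set $\{f>t\}$ belongs to $\mathcal V$.

**Lemma 5.2.** *For a suitable constant $C_0$, both $\mathbb P_n$ and $\mathbb P_n^*$ are good with probability tending to one.*

**Proof.** Recall that $s^{1+\alpha}=(\log n)/n$. By the Vapnik-Chervonenkis inequalities for relative deviations (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1), with probability at least $1-n^{-1}$,

$$|(\mathbb P_n-P)A|\lesssim(s^{1+\alpha}PA)^{1/2}+s^{1+\alpha}\qquad\text{for all }A\in\mathcal V.$$

The same inequality holds conditionally for $\mathbb P_n^*-\mathbb P_n$, with $\mathbb P_nA$ on the right. Since $\mathbb P_nA\lesssim PA+s^{1+\alpha}$, it also holds for $\mathbb P_n^*-P$. Apply it to $A=\{f>t\}$, integrate over $t\in(0,M)$, and use the Cauchy-Schwarz inequality. ∎

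Define

$$W_Q(x)=(Q-P)\big(\theta_x1_{[|I|>s]}\big).$$

The functional $v\mapsto(Q-P)\{1_{[|I|>s]}v(I)/|I|\}$ is bounded on $\mathbb H$, and taking $v=\psi_x$ shows that $W_Q$ is its Riesz representer. So $W_Q\in\mathbb H$, and (5.4) gives

$$SW_Q(x)=(Q-P)\big\{(\lambda_x-x)1_{[|I|>s]}\big\}.\tag{5.6}$$

The next lemma is deterministic, and it assumes no preliminary rate of convergence.

**Lemma 5.3.** *Let $Q$ be good, let $\hat F$ maximize $Q\log F(I)$, and put*

$$u=\hat F-F_0,\qquad N=\|u\|\vee s^{(1+\alpha)/2},\qquad r=N/8,\qquad\epsilon=s/N,\qquad\beta=\alpha H/4.$$

*For all $n$ larger than a constant depending only on the model,*

$$\operatorname{osc}_ru+\sup_{|J|\ge r}\frac{|(Su-SW_Q)(J)|}{|J|^\alpha}\lesssim N\epsilon^{(1-\alpha)\beta}.$$

**Proof.** Note that $N\le1$ and $\epsilon\le s^H\to0$. For a cell $I$, write $a=|I|$ and $b=\hat F(I)=a+u(I)$. Then $|u(I)|\le2N$, and $b\ge a/2$ whenever $a\ge4N$. Put

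$$\tilde\nu(dI)=1_{[a>s]}\,a^{-1}Q(dI),\qquad q(x)=\tilde\nu\{I\ni x\}.$$

*Step 1: counting cells.* Apply (5.5) on each dyadic range $l<a\le2l$ with $l\ge s$, and sum. This shows that $\tilde\nu$ satisfies the first bound in (5.2) for all $l$, and the second for $l,|J|\ge s$. It also gives

$$Q\{I\text{ meets }J,\ a\le s\}\lesssim(|J|+s)s^\alpha,\qquad\sup_{0<x\le1}|q(x)-1|\lesssim s^\alpha.\tag{5.7}$$

For the last bound, use $f=1_{[x\in I,\,l<a\le2l]}/a$, for which $M=1/l$ and $Pf\lesssim l^\alpha$. Its deviation is $\lesssim s^\alpha(s/l)^H$, which is summable over $l=2^js$. The omitted cells, with $a\le s$, have $\nu$-mass $\lesssim s^\alpha$.

For $I$ in the support of $Q$, define

$$D_x(I)=\frac{\hat F(I\cap(0,x])}b-\lambda_x(I)=\frac{1_{[x\in I]}u(x)-\Lambda_Iu(x)}b.$$

Then $|D_x|\le1\wedge(2N/b)$. Considering $a\le4N$ and $a>4N$ separately, we get

$$|D_x|\lesssim N/a,\qquad bD_x^2\lesssim N\wedge(N^2/a).\tag{5.8}$$

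*Step 2: a local energy inequality.* Let $\rho=N\epsilon^{-\alpha/2}$, which exceeds $8N$ for large $n$. We claim that, for every $x_0\in[0,1]$,

$$\int_{I\subset[x_0-\rho/2,\,x_0+\rho/2]}\frac{u(I)^2}b\,d\tilde\nu\lesssim\rho s^\alpha+N^2\rho^{\alpha-1}\lesssim N^{1+\alpha}\epsilon^{4\beta}.\tag{5.9}$$

The second inequality follows from the choice of $\rho$, and this is where $\alpha<1$ produces a gain.

Let $\chi(x)=(1-|x-x_0|/\rho)_+^2$, so that $|\chi'|\le2\sqrt\chi/\rho$. Let $U=\{x\in(0,1]:\chi(x)>0\}$ and $m(I)=\int_I\chi\,(dx-d\hat F)$. By (2.1),

$$Q\,\frac{m(I)}b=\int\chi\zeta\,(dx-d\hat F)\le\int\chi\,(dx-d\hat F).$$

Since $m(I)/b\ge-1_{[I\text{ meets }U]}$, the cells with $a\le s$ contribute at least $-C\rho s^\alpha$ to the left side, by (5.7). Since $a/b=1-u(I)/b$, the remaining cells contribute

$$\int m(I)\,\frac ab\,d\tilde\nu=\int\chi q\,(dx-d\hat F)-\int\frac{m(I)u(I)}b\,d\tilde\nu.$$

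Using (5.7) and $\hat F(U)\le2\rho+2N$, we obtain

$$-\int\frac{m(I)u(I)}b\,d\tilde\nu\le C\rho s^\alpha.\tag{5.10}$$

First consider cells with $a>\rho$. Integration by parts gives $|m(I)|\le4N$, and $b\ge a/2$. A cell meeting $U$ either contains a fixed point of $U$ or has an endpoint in $U\cap(0,1)$. So for $l\ge\rho$, such cells with $l<a\le2l$ have $\tilde\nu$-mass $\lesssim l^\alpha$. Summing over dyadic $l$, their contribution to (5.10) is $O(N^2\rho^{\alpha-1})$.

Now consider cells with $a\le\rho$ that meet $U$. Put $\bar\chi=a^{-1}\int_I\chi\,dx$ and $\hat\chi=b^{-1}\int_I\chi\,d\hat F$. Then $-m(I)=\bar\chi\,u(I)+b(\hat\chi-\bar\chi)$. By integration by parts and (5.8),

$$|\hat\chi-\bar\chi|=\Big|\int_I\chi'(x)D_x(I)\,dx\Big|\lesssim\frac N{a\rho}\int_I\sqrt\chi\,dx\le\frac{N\sqrt{\bar\chi}}\rho.$$

Consequently

$$-\frac{m(I)u(I)}b\ge\frac{\bar\chi\,u(I)^2}{2b}-\frac{CN^2b}{\rho^2}.$$

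The $\tilde\nu$-integral of $b$ over these cells is at most

$$\int_{|x-x_0|\le2\rho}\tilde\nu\{I\ni x,\ a\le\rho\}\,d\hat F(x)\lesssim\rho^{1+\alpha}.$$

Since $\bar\chi\ge1/4$ on the cells in (5.9), the claim follows from (5.10).

*Step 3: oscillation.* Let $J=(x,y]$ with $r\le|J|\le2r$ and $u(J)\ne0$. Put $h=|u(J)|/64$, so that $h\le r/4$. Define a set $\mathcal R$ of cells as follows.

- If $u(J)>0$, require $L\in[x-h,x]$ and $R\in[y,y+h]$. If $x<h$, require $L=0$ instead, and if $y>1-h$, require $R=1$ instead. These two exceptions cannot both occur.
- If $u(J)<0$, require $L\in[x,x+h]$ and $R\in[y-h,y]$.

Because $u(t)+t$ is nondecreasing, $|u(I)|\ge|u(J)|-2h\ge h$ on $\mathcal R$. Also $r/2\le a\le5r/2$ and $b\le3N$ there. The lower bounds on the densities of $\nu$ give $P\mathcal R\gtrsim h^2N^{\alpha-1}$.

If $h\ge C_1N\epsilon^{(1+\alpha)/2}$ for a large constant $C_1$, then (5.5) gives $Q\mathcal R\ge P\mathcal R/2$, and so $\tilde\nu(\mathcal R)\gtrsim h^2N^{\alpha-2}$. Now (5.9), with $x_0=x$, gives $h^4N^{\alpha-3}\lesssim N^{1+\alpha}\epsilon^{4\beta}$. In either case $h\lesssim N\epsilon^\beta$.

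An interval of length at most $r$ is the difference of two intervals with lengths in $[r,2r]$. Therefore

$$\operatorname{osc}_ru\lesssim N\epsilon^\beta.\tag{5.11}$$

*Step 4: linearization.* Integrating $\zeta$ over $(0,x]$ with respect to $\hat F$ gives $\hat F(x)=Q(\lambda_x+D_x)$. Since $P\lambda_x=x$,

$$u(x)=(Q-P)\lambda_x+QD_x.$$

By (5.7), the cells with $a\le s$ contribute $O(s^{1+\alpha})$ to $QD_x$. The others contribute

$$\int aD_x\,d\tilde\nu=q(x)u(x)-\int\Lambda_Iu(x)\,d\tilde\nu-\int u(I)D_x\,d\tilde\nu.$$

In the last integral, the cells with $a>\rho/2$ give $O(N^2\rho^{\alpha-1})$, by (5.8) and Step 1. The same two facts give $\int bD_x^2\,d\tilde\nu\lesssim N^{1+\alpha}$. By the Cauchy-Schwarz inequality and (5.9), the cells with $a\le\rho/2$ therefore give $O(N^{1+\alpha}\epsilon^{2\beta})$.

Finally, $|(q(x)-1)u(x)|\lesssim Ns^\alpha=N^{1+\alpha}\epsilon^\alpha$. Thus, uniformly in $x\in[0,1]$,

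$$\int\Lambda_Iu(x)\,d\tilde\nu=(Q-P)\lambda_x+O(N^{1+\alpha}\epsilon^\beta).\tag{5.12}$$

*Step 5: replacing $\tilde\nu$ by $\nu$.* We first show that, for $l\ge N$,

$$\sup_x\Big|\int_{a\le l}\Lambda_Iu(x)\,d(\tilde\nu-\nu)\Big|\lesssim N\epsilon^\beta l^\alpha.\tag{5.13}$$

Partition $(0,1)$ into intervals $A_j$ with lengths in $[r/2,r]$. Let $\bar u$ equal a value of $u$ on each $A_j$, and let $\bar u(0)=\bar u(1)=0$. By (5.11), replacing $u$ by $\bar u$ in (5.13) costs $O(N\epsilon^\beta l^\alpha)$. The cells with $a\le s$ cost $O(Ns^\alpha)$.

For $l'=2^is<l$, put

$$f_j(I)=1_{[l'<a\le2l'\wedge l]}\,a^{-1}\Lambda_I1_{A_j}(x).$$

These functions are bounded by $1/l'$ and have level sets in $\mathcal V$. Only $O(1+l'/N)$ of them are nonzero, and $\sum_jPf_j\lesssim(l')^\alpha$. By (5.5) and the Cauchy-Schwarz inequality,

$$\sum_j|(Q-P)f_j|\lesssim\Big\{\Big(1+\frac{l'}N\Big)(l')^{\alpha-1}s^{1+\alpha}\Big\}^{1/2}+\Big(1+\frac{l'}N\Big)\frac{s^{1+\alpha}}{l'}.$$

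This is $\lesssim s^\alpha(s/l')^H$ if $l'\le N$, and $\lesssim(l')^\alpha\epsilon^{(1+\alpha)/2}$ if $l'>N$. Summing over $l'$ and multiplying by $\|\bar u\|\le N$ proves (5.13).

Now let $J=(x,y]$ with $|J|\ge r$, and take $l=8|J|\epsilon^{-\beta}\ge N$. Consider the difference $\Lambda_Iu(y)-\Lambda_Iu(x)$ for cells with $a>l$. If $I$ contains both $x$ and $y$, or if $x=L=0$, the difference is at most $2N|J|/a$ in absolute value. Otherwise it vanishes unless $I$ has an endpoint in $[x,y]\cap(0,1)$, and then it is at most $2N$ in absolute value.

By (5.2) and Step 1, these cells contribute $O(N|J|l^{\alpha-1})$ under both $\nu$ and $\tilde\nu$. Combining this with (5.12) and (5.13) gives

$$(Su)(J)=(Q-P)(\lambda_y-\lambda_x)+O\big(N|J|^\alpha\epsilon^{(1-\alpha)\beta}\big).$$

By (5.6), the leading term differs from $(SW_Q)(J)$ by

$$(Q-P)\big\{(\lambda_y-\lambda_x-|J|)1_{[a\le s]}\big\}.$$

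By (5.2), $P\{(\lambda_y-\lambda_x)1_{[a\le s]}\}\lesssim|J|s^\alpha$ and $P(a\le s)\lesssim s^\alpha$. So (5.5) bounds this difference by a constant times

$$|J|^{1/2}s^{\alpha+1/2}=s^{(1+\alpha)/2}\,|J|^{\alpha+H}(s/|J|)^{\alpha/2}\lesssim N|J|^\alpha\epsilon^{\alpha/2}.$$

Together with (5.11), this proves the lemma. ∎

### 5.4. Proofs of the theorems

**Proof of Theorems 3.1 and 4.2.** We first study the linear terms. Let $f=(\theta_x-\theta_y)1_{[|I|>s]}$ and $\delta=|x-y|^H$. By (5.3), $Pf^2\lesssim\delta^2$ and $\|f\|\lesssim\delta\sqrt n$. For fixed $p\ge2$, Rosenthal's inequality gives

$$E|\sqrt n(\mathbb P_n-P)f|^p\lesssim(Pf^2)^{p/2}+n^{1-p/2}P|f|^p\lesssim\delta^p.$$

The same unconditional bound holds for $\sqrt n(\mathbb P_n^*-\mathbb P_n)f$. To see this, apply Rosenthal's inequality conditionally, and then apply its version for nonnegative summands to $\mathbb P_nf^2$.

Let $V_Q$ be the Hölder seminorm of $\sqrt n\,W_Q$ with exponent $H/2$. Kolmogorov's criterion, with $p$ large, shows that $V_Q=O_P(1)$ for both $Q=\mathbb P_n$ and $Q=\mathbb P_n^*$.

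For fixed $x$, removing the truncation changes $\sqrt n\,W_{\mathbb P_n}(x)$ by a term whose variance is at most $P\theta_x^21_{[|I|\le s]}\to0$. The same is true of $\sqrt n(W_{\mathbb P_n^*}-W_{\mathbb P_n})(x)$. The central limit theorem and its bootstrap version now give the finite-dimensional limits, and the Hölder bounds give tightness. Hence $\sqrt n\,W_{\mathbb P_n}$ converges weakly to $\mathbb Z$, and so does $\sqrt n(W_{\mathbb P_n^*}-W_{\mathbb P_n})$ conditionally, in probability.

It remains to bound $z=u-W_Q$ for $Q=\mathbb P_n$ and $Q=\mathbb P_n^*$. By Lemma 5.2 we may assume that $Q$ is good. In the notation of Lemma 5.3, for large $n$ we have $N\ge n^{-1/2}$ and $\epsilon\le n^{-H/2}$. Also

$$\operatorname{osc}_rW_Q\le V_Q\,n^{-1/2}N^{H/2}\le V_Q\,N\,n^{-H/4}.$$

Put $\eta=(1-\alpha)\beta H/6$. By Lemma 5.3,

$$\operatorname{osc}_rz+\sup_{|J|\ge r}\frac{|(Sz)(J)|}{|J|^\alpha}\lesssim(1+V_Q)\,N\,n^{-3\eta}.$$

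Lemma 5.1 with $\gamma=2\eta$ then gives $\|z\|\lesssim(1+V_Q)Nn^{-2\eta}$. On the other hand,

$$N\le\|z\|+V_Q\,n^{-1/2}+(n^{-1}\log n)^{1/2}.$$

Since $V_Q=O_P(1)$, the term $\|z\|$ on the right can be absorbed. We conclude that

$$\|z\|=O_P\big(n^{-1/2-2\eta}\log^{1/2}n\big).$$

This proves (3.1) and its analogue for $\hat F_n^*$. The bound holds simultaneously for all maximizers. The remaining assertions follow from the convergence of the linear terms. ∎

**Proof of Theorem 3.2.** Let $x_k\to x_*\in(0,1)$ and $h_k\downarrow0$. We show that

$$h_k^{\alpha-1}E\{\mathbb Z(x_k+h_k)-\mathbb Z(x_k)\}^2\to\frac{(2-\alpha)\tan(\pi\alpha/2)}{\pi\kappa\,g(x_*)^\alpha}.\tag{5.14}$$

This determines the limiting covariances. Undoing the time change replaces $g^{-\alpha}$ by $(f_0/g)^\alpha f_0^{1-\alpha}$, which gives $\sigma^2(t)$.

The variance in (5.14) equals

$$\|\psi_{x_k+h_k}-\psi_{x_k}\|_{\mathcal E}^2=\sup_{v\in\mathbb H}\big[2\{v(x_k+h_k)-v(x_k)\}-\mathcal E(v,v)\big].$$

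Substitute $v(x_k+h_ky)=h_k^{1-\alpha}\tilde v(y)$. The left side of (5.14) becomes the supremum of

$$2\{\tilde v(1)-\tilde v(0)\}-\int\frac{\tilde v(I)^2}{|I|}\,d\nu_k.$$

For smooth compactly supported $\tilde v$, dominated convergence shows that the integral tends to $\kappa g(x_*)^\alpha\mathcal E_0(\tilde v)$, where

$$\mathcal E_0(\tilde v)=\iint_{L<R}\tilde v(I)^2|I|^{\alpha-3}\,dL\,dR.$$

This gives a lower bound for the lower limit.

Conversely, by Lemma 3.1 the rescaled maximizers are uniformly $H$-Hölder. After subtracting their values at $0$, they have locally uniformly convergent subsequences, and Fatou's lemma gives an upper bound for the upper limit.

Smooth compactly supported functions are dense, modulo constants, in the homogeneous Sobolev space $\{\mathcal E_0<\infty\}$. So both bounds equal

$$\sup_{\tilde v}\big[2\{\tilde v(1)-\tilde v(0)\}-\kappa g(x_*)^\alpha\mathcal E_0(\tilde v)\big].$$

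For $0<p<2$, let

$$c(p)=\int_0^\infty(1-\cos l)\,l^{-1-p}\,dl=\frac\pi{2\Gamma(1+p)\sin(\pi p/2)}.$$

By Plancherel's theorem, $\mathcal E_0(\tilde v)=\pi^{-1}c(2-\alpha)\int|\xi|^{2-\alpha}|\mathcal F\tilde v(\xi)|^2\,d\xi$, where $\mathcal F\tilde v(\xi)=\int e^{-i\xi y}\tilde v(y)\,dy$. The supremum is therefore

$$\frac{\int|e^{i\xi}-1|^2|\xi|^{\alpha-2}\,d\xi}{4\pi\kappa\,g(x_*)^\alpha c(2-\alpha)}=\frac{c(1-\alpha)}{\pi\kappa\,g(x_*)^\alpha c(2-\alpha)}.$$

Since $c(1-\alpha)/c(2-\alpha)=(2-\alpha)\tan(\pi\alpha/2)$, this proves (5.14). ∎

**Proof of Theorem 3.3.** Grouping the values of $K$ dyadically gives, for $l\le1/2$,

$$\Phi''(1-l)\lesssim\sum_{j\ge0}2^je^{-l2^j}\lesssim1/l.$$

For $l\ge1/2$, $\Phi''(1-l)$ is bounded. Fix a compact neighborhood of $t$ in $(0,1)$. For smooth $v$ supported in it, (5.1) gives

$$\mathcal E(v,v)\lesssim\iint\frac{(v(y)-v(x))^2}{(y-x)^2}\,dx\,dy+\int v^2.$$

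The right side is the squared Sobolev norm of order $1/2$, which does not control point values. So we can choose such a $v$ with $v(t)=2M$ and $\mathcal E(v,v)\le\log2$.

For large $n$, $F_n=F_0+v/\sqrt n$ is a distribution function, and its density converges uniformly to $f_0$. The chi-square divergence between the laws of one subject's data under $F_n$ and $F_0$ is $\mathcal E(v,v)/n$. For $n$ subjects it is at most $e^{\log2}-1=1$, so the total variation distance is at most $1/2$.

The events $\{\sqrt n|\hat T_n-F_0(t)|<M\}$ and $\{\sqrt n|\hat T_n-F_n(t)|<M\}$ are disjoint. Hence the two error probabilities sum to at least $1/2$. ∎

**Proof of Theorem 4.1.** (i) The tangent space for $F$ is the closure of the scores $v(I)/|I|$ with $v$ Lipschitz and $v(0)=v(1)=0$. It therefore contains $\theta_t$. Along the path $F_0+\delta v$, the derivative of $F(t)$ is

$$v(t)=\mathcal E(\psi_t,v)=P\{\theta_t(I)\,v(I)/|I|\}.$$

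Scores for the law of $(K,T_K)$ are functions of $(K,T_K)$. They are orthogonal to $\theta_t$, because $E(\theta_t\mid K,T_K)=0$. Thus $\theta_t$ is the efficient influence function. Regularity and efficiency follow from (3.2); see Lemma 25.23 of Van der Vaart (1998).

(ii) For $I=(L,R]$,

$$\theta_R(I)-\theta_L(I)=\frac{\|\psi_R-\psi_L\|_{\mathcal E}^2}{|I|}.$$

By (5.14), this is $\gtrsim|I|^{-\alpha}$ for all sufficiently short $I\subset[1/4,3/4]$. For small $l$, the observed cell lies in $[1/4,3/4]$ and has length at most $l$ with probability $\gtrsim l^\alpha$. So $P(\sup_t|\theta_t|>y)\gtrsim1/y$ for large $y$, and the envelope is not integrable.

By the Borel-Cantelli lemma, $\sup_t|\theta_t(I_n)|>n$ infinitely often, almost surely. Since $\theta_t(I_n)=n\mathbb P_n\theta_t-(n-1)\mathbb P_{n-1}\theta_t$, it follows that, almost surely, $\sup_t|\mathbb P_n\theta_t|$ does not tend to $0$. ∎

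## References

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73**, 1175-1204.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9**, 323-375.

Garsia, A. M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* **20**, 565-578.

Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* **27**, 627-674.

Groeneboom, P. (1996). Lectures on inverse problems. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics **1648**. Springer, Berlin.

Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electron. J. Statist.* **5**, 1797-1845.

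Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* **21**, 611-624.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* **9**, 501-519.

Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. *Scand. J. Statist.* **27**, 45-55.

Sen, B. and Xu, G. (2015). Model based bootstrap methods for interval censored data. *Comput. Statist. Data Anal.* **81**, 121-129.

Serra, J. (2015). Regularity for fully nonlinear nonlocal parabolic equations with rough kernels. *Calc. Var. Partial Differential Equations* **54**, 615-629.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5**, 391-407.

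Song, S. (2004). Estimation with univariate "mixed case" interval censored data. *Statist. Sinica* **14**, 269-282.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20**, 847-856.

Van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko-Cantelli and uniform Glivenko-Cantelli classes. In *High Dimensional Probability* II, 115-133. Birkhäuser, Boston.

Yu, Q., Schick, A., Li, L. and Wong, G. Y. C. (1998). Asymptotic properties of the GMLE in the case 1 interval-censorship model with discrete inspection times. *Canad. J. Statist.* **26**, 619-627.
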